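# How Large Must the Working Set of the Sphered Support Vector Machine Be?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sphered support vector machine (S-SVM) is trained by adding the worst classified point to a working set and solving again. We study how many additions are needed on separable data, in terms of the ratio $\rho$ between the largest and the smallest output of a separating classifier.

For the hard margin kernel S-SVM with regularization $\lambda$, data in the unit ball and no offset, the working set is bounded in terms of the margin if and only if $(1-\lambda)\rho^2\le1$. Above this threshold the S-SVM, with or without offset, can load arbitrarily large data sets of fixed margin completely.

We then consider all deterministic methods that see the data only through worst classified points. In $N\ge3$ dimensions and for $\rho\ge2$, the optimal number of rounds is of order $N\ln(N\rho)$, even if the data has been sphered beforehand. A randomized method needs only $O(N(\ln\rho+\ln\ln L))$ expected rounds on $L$ points. As a by-product, minimizing an unknown seminorm over a hyperplane within a factor of three has deterministic oracle complexity of order $N\ln N$.

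## 1 Introduction

Support vector machines (SVMs) can be trained on large data sets because few points matter. Suppose the data lies in the unit ball and has margin $\gamma$. If one repeatedly adds a misclassified point and retrains, all training errors disappear after $O(\gamma^{-2})$ additions. The argument goes back to the perceptron (Novikoff, 1962) and underlies cutting plane and core set solvers (Tsochantaridis et al., 2005; Clarkson, 2010). The margin, however, changes under linear preprocessing. What remains of this guarantee when the margin is replaced by a scale invariant quantity?

The S-SVM of Hochreiter, Mohr, and Obermayer is built on such a quantity, the output range divided by the margin. The same quantity was studied in (Shivaswamy and Jebara, 2010). The S-SVM avoids kernel PCA through an incremental solver, in which both the constraints and the sphering use only the working set. Its authors point out that ideally only support vectors are loaded, but they give no bound. The closest analysis we know is that of the second-order perceptron (Cesa-Bianchi et al., 2005), which also spheres with respect to its past mistakes. It gives upper bounds through the spectrum of those mistakes.

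Lower bounds for arbitrary methods come from oracle complexity. In (Kornowski and Shamir, 2024) $\Omega(\gamma^{-2})$ rounds are shown to be necessary, even for a stronger oracle than ours, but the dimension $N$ must exceed the number of rounds. The bisection argument of (Nemirovski and Yudin, 1983) goes beyond $N$ rounds, but multiplies $\rho$ by a constant every $N$ rounds. For bounded $\rho$ both therefore give only $\Omega(N)$.

We go beyond this work in two respects. First, we find the exact amount of regularization at which the incremental S-SVM without offset loses the guarantee of the standard SVM. Secondly, we construct data with $\rho=2$ on which a given deterministic method needs $\Omega(N\ln N)$ rounds, and we determine the optimal order for every $\rho>1$. Sphering the whole data set in advance does not remove the factor $\ln N$, whereas normalizing by the smallest enclosing ellipsoid does.

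## 2 The Incremental S-SVM

### 2.1 Setting

The data consists of points $x^1,\dots,x^L$ with labels $y_i\in\{+1,-1\}$. The *output* of a classifier $f(x)=\langle w,x\rangle+b$ at point $i$ is $y_if(x^i)$. An output $\le0$ is an error. The *worst point* is the point with the smallest output, where ties are broken by the smallest index.

The data has *ratio at most* $\rho$ if some classifier has all its outputs in $[1,\rho]$. This property is invariant under invertible affine maps. Hochreiter et al. use the range $m=\max_i|\langle w,x^i\rangle|/\|w\|$. For a separating classifier with margin $\gamma$, the ratio of largest to smallest output equals $m/\gamma$ if $b=0$, and is at most $1+2m/\gamma$ in general.

For $0<\lambda\le1$ and a working set $W$, the hard margin S-SVM solves

$$\min_{w,b}\ J_W(w):=(1-\lambda)\sum_{i\in W}\langle w,x^i\rangle^2+\lambda\|w\|^2\quad\text{s.t.}\quad y_if(x^i)\ge1\ \ (i\in W). \tag{1}$$

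We write $J(W)$ for the minimum. The choice $\lambda=1$ gives the standard SVM. "Without offset" means that $b=0$ is imposed.

The *incremental S-SVM* starts with $W=\{1,2\}$, solves (1) exactly, adds the worst point, and repeats. We let it stop as soon as no error is left. Waiting until all constraints hold can only take longer.

### 2.2 Growth of the Objective

Let $w$ solve (1). The Hessian of $J_W$ is at least $2\lambda I$, so every feasible $(w',b')$ satisfies

$$J_W(w')\ge J(W)+\lambda\|w'-w\|^2. \tag{2}$$

Let $w'$ be the solution for a larger set $W'$. Without offset, each new point contributes at least $1-\lambda$ to the objective. Hence

$$J(W')-J(W)\ \ge\ \lambda\|w'-w\|^2+(1-\lambda)\,|W'\setminus W|. \tag{3}$$

## 3 Critical Regularization for the Kernel S-SVM

Let $\mathcal D(\rho,\gamma)$ be the class of finite data sets in the unit ball of a Hilbert space for which some $w^*$ satisfies $\|w^*\|\le1/\gamma$ and $1\le y_i\langle w^*,x^i\rangle\le\rho$ for all $i$. Here $0<\gamma\le1$.

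**Theorem 1 (Threshold)** *Let $0<\lambda\le1$ and $\rho\ge1$.*

*(a) If $(1-\lambda)\rho^2\le1$, the incremental S-SVM without offset adds at most $12/\gamma^4$ points on every data set in $\mathcal D(\rho,\gamma)$. If the inequality is strict, it also adds at most*
$$\frac{3\lambda}{\gamma^2\,(1-(1-\lambda)\rho^2)}$$
*points.*

*(b) If $(1-\lambda)\rho^2>1$, there is a $\gamma>0$, depending only on $\lambda$ and $\rho$, with the following property. For every $L\ge2$, some data set of $L$ points in $\mathcal D(\rho,\gamma)$ makes the incremental S-SVM load all $L$ points. This holds with and without offset.*

**Proof of (a).**

Let $u_s$ be the $s$-th added point multiplied by its label. Let $w_s$ be the solution after this addition, and put $\Delta_s=w_s-w_{s-1}$. From $\langle\Delta_s,u_s\rangle\ge1$ and $\|u_s\|\le1$ we get $\|\Delta_s-u_s\|^2\le\|\Delta_s\|^2-1$.

Sum (3) over $t$ additions, use $J(\{1,2\})\ge2(1-\lambda)$, and apply (2) to $w^*$. The objective at $w^*$ is at most $(1-\lambda)\rho^2(t+2)+\lambda/\gamma^2$. Therefore

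$$\lambda\Big(\sum_{s\le t}\|\Delta_s-u_s\|^2+\|w^*-w_t\|^2\Big)+\big(1-(1-\lambda)\rho^2\big)(t+2)\ \le\ \lambda\Big(2+\frac1{\gamma^2}\Big)\le\frac{3\lambda}{\gamma^2}.$$

This holds for every $t\ge0$ reached by the algorithm, and it gives the second bound. It also gives

$$t\le\sum_{s\le t}\langle u_s,w^*\rangle=\langle w_t-w_0,w^*\rangle+\sum_{s\le t}\langle u_s-\Delta_s,w^*\rangle\le\frac{\sqrt3}{\gamma^2}\,(2+\sqrt t\,).$$

Hence $t\le12/\gamma^4$. ■

**Proof of (b).**

The idea is to let the minimum grow by only slightly more than $1$ per point, while $w^*$ pays $(1-\lambda)\rho^2$ for almost every point. The mean output of the solution then stays below that of $w^*$. A chain of auxiliary points amplifies this difference into new errors.

Step 1 defines an infinite sequence of vectors $u_i=y_ix^i$. Steps 2 and 3 control the solutions for its initial segments. Step 4 shows that the algorithm follows the sequence. Step 5 assigns the labels and treats the offset, which is absent until then.

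*Step 1: The data.*

Choose $0<\beta\le1/(10\rho)$ so small that

$$h:=\sqrt{\frac{c}{(1-\lambda)\rho^2}}+\beta<1,\qquad\text{where }\ \kappa:=1-\beta,\quad c:=\frac{(1+3\beta)^2}{\kappa^2}+\beta .$$

Put $r=\rho/(\rho-1)$. Choose $a>0$ with $(\rho+1)a\le\beta/2$ and $(r+1)a\le1/2$, and then an even $n\ge8/(\beta a^2)$. Set

$$C=\sum_{i\ge0}h^i\big(n\rho+r\sqrt{i+1}\big),\qquad\eta=\sqrt{\frac{cn(n+1)}{\lambda t_0}},\qquad\tau=C\eta .$$

Here $t_0\ge n$ is even and so large that $\tau\le\beta/(10\rho)$.

The sequence is divided into stages, which consist of *bulk points* and *links*. Each point introduces one *fresh* unit vector, orthogonal to everything before it.

Stage 0 consists of the bulk points $e_1,\dots,e_{t_0}$, followed by the links $aq_0$ and $aq_0'$. Every later stage has two links followed by $n$ bulk points. Let $w_k$ be the solution for stages $0,\dots,k$. Let $\zeta_k$ be $1/\rho$ times the mean of the $t_k=t_0+kn$ bulk points of these stages. With $q_k,q_k'$ the fresh vectors of the links of stage $k$, put

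$$p_0=r\Big(a\,\frac{q_0+q_0'}2-\zeta_0\Big),\qquad p_k=a\,\frac{q_k+q_k'}2\quad(k\ge1).$$

For $k\ge1$ define

$$\sigma_k=\langle w_{k-1},\zeta_{k-1}\rangle,\qquad h_k=\frac{\sigma_k+\beta}{\langle w_{k-1},p_{k-1}\rangle},\qquad g_k=\frac{\rho\sigma_k+3\beta}{1+\beta},\qquad l_k=\zeta_{k-1}-h_kp_{k-1}.$$

Thus $\langle w_{k-1},l_k\rangle=-\beta$. Stage $k$ consists of

$$\text{the links }\ l_k+aq_k,\ \ l_k+aq_k',\qquad\text{and $n$ bulk points }\ \rho\zeta_{k-1}-g_kp_k+\kappa e, \tag{4}$$

where each bulk point has its own fresh vector $e$.

Let $w^*=\rho\sum_{s\le t_0}e_s+(q_0+q_0')/a$. By induction, $\langle w^*,p_k\rangle=0$ and $\langle w^*,\zeta_k\rangle=1$. So $w^*$ has output $1$ on the links and output $\rho$ on the bulk points.

Steps 2 and 3 prove by induction that

$$1/\rho\le\sigma_k\le h-\beta,\qquad\langle w_{k-1},p_{k-1}\rangle\ge1. \tag{5}$$

In particular the stages are well defined, with $0<h_k\le\sigma_k+\beta\le h$ and $0<g_k\le\rho+1$.

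For $k=1$ we have $w_0=\sum_{s\le t_0}e_s+(q_0+q_0')/a$. Hence $\sigma_1=1/\rho$ and $\langle w_0,p_0\rangle=1$. Now assume (5) up to $k$. Let $w$ be the solution for an initial segment that ends with $i$ links and $j$ bulk points of stage $k$.

*Step 2: The cost of a stage.*

Extend $w_{k-1}$ by the coordinate $(1+\beta)/a$ on each fresh vector of the $i$ links, and by $(1+3\beta)/\kappa$ on each fresh vector of the $j$ bulk points. The old outputs do not change, and all new outputs equal $1$. Comparing the objective of this extension with (3) gives

$$\|w-w_{k-1}\|^2\ \le\ i\,\frac{(1+\beta)^2}{a^2}+j\,\frac{(1+3\beta)^2}{\kappa^2}\ \le\ cn. \tag{6}$$

The extension also shows that a complete stage raises the minimum by at most $cn$. Stage 0 costs at most $t_0+2/a^2\le ct_0$. The minimum after stage $k$ is therefore at most $ct_k$.

The bulk outputs of $w_k$ have mean $\rho\sigma_{k+1}\ge1$. By the Cauchy–Schwarz inequality, $(1-\lambda)t_k(\rho\sigma_{k+1})^2\le ct_k$. This is the first half of (5) for $k+1$.

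By (4),

$$\zeta_k-\zeta_{k-1}=\frac1{\rho t_k}\Big(-ng_kp_k+\kappa\sum e\Big), \tag{7}$$

where the sum runs over the bulk points of stage $k$. This increment is orthogonal to $\zeta_{k-1}$ and has norm at most $n/t_k$. Hence $\|\zeta_k\|^2\le(n+1)/t_0\le\eta^2$.

It follows that all points lie in the unit ball. A bulk point has norm at most $\rho\eta+\beta/2+\kappa$, and a link has norm at most $(r+1)(a+\eta)$. Moreover, (3) and the cost bound give

$$|\langle w-w_{s-1},\zeta_{s-1}\rangle|\le\eta\sqrt{k-s+1}\quad(1\le s\le k),\qquad|\langle w-w_k,\zeta_k\rangle|\le\eta. \tag{8}$$

*Step 3: The links hold $\langle w,p_k\rangle$ in place.*

Let $i=2$, and suppose that $\langle w,p_k\rangle=1+\beta+\xi$ with $\xi>0$. The squares of the coordinates of $w$ on $q_k,q_k'$ sum to at least $2(1+\beta+\xi)^2/a^2$. By (8), the constraint of each loaded bulk point of stage $k$ forces $\kappa\langle w,e\rangle\ge1+3\beta-\rho\eta$. Inserting both into (6) gives

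$$4\xi/a^2\le2n(1+3\beta)\rho\eta/\kappa^2\le4n\rho\eta .$$

Therefore

$$\langle w,p_k\rangle\le1+\beta+n\rho\eta\qquad\text{if }i=2. \tag{9}$$

The same argument bounds $\langle w_s,p_s\rangle$ for $1\le s<k$.

Now let $i$ be arbitrary, and put $d_s=\max\{0,\langle w_s-w,p_s\rangle\}$ for $0\le s<k$. The link constraints of stage 0 and (8) give $d_0\le r\eta\sqrt k$. For $1\le s\le k$, (8) gives

$$\langle w,l_s\rangle\le-\beta+\eta\sqrt{k-s+1}+h\,d_{s-1}.$$

If both links of stage $s$ are loaded, the average of their constraints reads $\langle w,p_s\rangle\ge1-\langle w,l_s\rangle$. With (9) we obtain

$$d_s\le n\rho\eta+\eta\sqrt{k-s+1}+h\,d_{s-1}\qquad(1\le s<k).$$

Unrolling this recursion and using the definition of $C$ yields

$$\langle w,l_k\rangle\le-\beta+\tau,\qquad\text{and}\qquad|\langle w,p_k\rangle-(1+\beta)|\le\tau\ \text{ if }i=2. \tag{10}$$

Taking $w=w_k$ completes the induction for (5).

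*Step 4: The next point is always the worst point, and it is an error.*

Let $w$ be the solution for an initial segment whose next point lies in stage $k$. Loaded points have output at least $1$. The vector $w$ lies in their span, so it is orthogonal to the fresh vectors of all other points.

Put $z=\langle w,\zeta_k\rangle$. By (7), $\langle w,\zeta_s\rangle=z$ for all $s\ge k$. Every point of a later stage thus has output $z$ or $\rho z$. The only exceptions are the links of stage $k+1$, which have output $z-h_{k+1}\langle w,p_k\rangle$.

Let $k=0$. The remaining points of stage 0 have output $0$, and $z\ge0$. If no link is loaded, then $\langle w,p_0\rangle\le0$. If one link is loaded, then $z=1/\rho$ and $\langle w,p_0\rangle\le1/2$, while $h_1=1/\rho+\beta$. In both cases no output is negative, so the next point is chosen.

Let $k\ge1$. By (8), $z\ge\sigma_{k+1}-\tau>0$. There are three cases.

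**Case (1), no link of stage $k$ is loaded.** Its links have output $-\beta$. Its bulk points have output $\rho\sigma_k>0$. The links of stage $k+1$ have output $z>0$.

**Case (2), one link is loaded.** The other link has negative output by (10). By (6), $\langle w,p_k\rangle\le(1+\beta)/2$. So the bulk points have output at least $(1-3\beta)/2-\rho\tau>0$. The links of stage $k+1$ have output at least
$$\sigma_{k+1}-\tau-(\sigma_{k+1}+\beta)(1+\beta)/2>0.$$

**Case (3), both links are loaded.** The remaining bulk points all have the same output. By (8) and (10) it is at most $-3\beta+3\rho\tau<-2\beta$. The links of stage $k+1$ have output
$$-\beta+\langle w-w_k,l_{k+1}\rangle\ge-\beta-3\tau>-2\beta.$$

In each case the next point of the sequence is the worst point and is an error.

*Step 5: Labels and offset.*

Put two copies of $\delta e_0$ in front of the sequence, where $e_0$ is fresh and $0<\delta\le1$ satisfies $\lambda/\delta^2\ge1+\sqrt{cn}/a$. Assign the labels $+1,-1,+1,-1,\dots$ and set $x^i=y_iu_i$. Without offset this only adds $e_0/\delta$ to every solution.

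We show that the same vector, with $b=0$, also solves (1) with offset. The solution without offset has Karush–Kuhn–Tucker multipliers $\alpha_i\ge0$ with

$$(1-\lambda)\sum_i\langle w,u_i\rangle u_i+\lambda w=\sum_i\alpha_iu_i. \tag{11}$$

It suffices to arrange that $\sum_iy_i\alpha_i=0$.

The vectors $u_3,u_4,\dots$ are linearly independent and orthogonal to $e_0$, so their multipliers are unique. Since $t_0$ and $n$ are even, these vectors come in consecutive pairs with opposite labels. Exchanging the two fresh vectors of a pair swaps its points and fixes all other points. Hence the two multipliers of a loaded pair are equal.

Only an unpaired last point can contribute to the sum. If its multiplier is positive, its output is $1$. Evaluating (11) on its fresh vector then bounds the multiplier by $1+\sqrt{cn}/a$, by (6) or by the explicit solution in stage 0.

The only condition on $\alpha_1,\alpha_2\ge0$ is $\alpha_1+\alpha_2=2(1-\lambda)+\lambda/\delta^2$. Their difference can therefore cancel this contribution. The optimal $w$ is unique by strict convexity, and the first two constraints then force $b=0$.

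The first $L$ points form the required data set, with $1/\gamma=\|w^*+e_0/\delta\|$. ■

With an offset, a weaker form of (a) remains true if the first two points have different labels. Each class then has a point with output exactly $1$, since otherwise we could shift $b$ and shrink $(w,b)$. Comparing a new error with such a point of the other class gives $\|\Delta_s\|\ge1/2$. By (2), each addition raises the minimum by at least $\lambda/4$. The working set is therefore bounded on $\mathcal D(\rho,\gamma)$ if $(1-\lambda)\rho^2<\lambda/4$.

## 4 Lower Bound for All Deterministic Working Set Methods

### 4.1 The Optimal Number of Rounds

We now allow any rule in place of (1), and consider data in $\mathbb R^N$. A *working set method* knows $N$, $L$ and $\rho$. In each round it proposes a classifier and is shown the worst point with its label. It has no other access to the data, but its memory and computation are unrestricted. It succeeds when it proposes a classifier without errors.

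Let $T(N,\rho)$ be the smallest number of rounds in which a deterministic method succeeds on all data sets in $\mathbb R^N$ of ratio at most $\rho$.

**Theorem 2 (Working Set Bound)** *For $N\ge3$ and $\rho>1$, up to absolute constant factors,*

$$T(N,\rho)\ \asymp\ N\Big(1+\ln\rho+\frac{\ln N}{\ln\big(2+\frac1{\rho-1}\big)}\Big). \tag{12}$$

*In particular $T(N,\rho)\asymp N\ln(N\rho)$ for $\rho\ge2$. The lower bound holds even for centered and sphered data, that is, for $\sum_ix^i=0$ and $\sum_ix^i(x^i)^T=I$. For $\rho=2$ it holds for such data with $L\le N^{O(1)}$.*

**Proof.**

The upper bound is proved in Appendix A. For the lower bound, Step 1 reduces the problem to a game and deals with the first two terms of (12). Steps 2 to 4 give the third term. The idea is to reuse the same dimensions in about $\ln N$ phases. Each phase reveals much longer vectors than the one before and moves the hidden classifier much less.

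*Step 1: Resisting strategies.*

A *resisting strategy* of length $T$ in $\mathbb R^d$ receives vectors $v_1,\dots,v_T$ one at a time. After each of them it appends vectors to a list. Writing $Z_t$ for the list after round $t$, we require:

- (R1) $\min_{z\in Z_t}\langle v_t,z\rangle\le0$.
- (R2) No vector appended later has a smaller dot product with $v_t$ than this minimum.
- (R3) For some $p$, the numbers $\langle p,z\rangle$ with $z\in Z_T$ are positive and within a factor $\rho$ of each other.

Replace each $z$ by the two labeled points $(z,+1)$ and $(-z,-1)$. A proposal $(v_t,b_t)$ has outputs $\langle v_t,z\rangle\pm b_t$ on them. By (R2), the worst point of the final data set is already determined in round $t$, so we can answer the method while building the data. By (R1), this point is an error. Hence the method fails in its first $T$ rounds.

Appendix C spheres the data at the cost of one dimension, so we take $d=N-1$.

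A strategy of length $\lfloor d/2\rfloor$ and ratio $1$ appends a unit vector $z_t$ orthogonal to $v_1,\dots,v_t$ and $z_1,\dots,z_{t-1}$, and takes $p=\sum_tz_t$. A strategy of length $\Omega(d\ln\rho)$ for $\rho\ge5$ is recalled in Appendix B. These two classical strategies give the first two terms.

For the third term put

$$\epsilon=\min\Big\{\frac13,\frac{\rho-1}{\rho+1}\Big\},\qquad Q=\frac{16}\epsilon,\qquad K=\Big\lfloor\frac{\ln d}{5\ln(2Q)}\Big\rfloor,\qquad n=\Big\lfloor\frac d{12}\Big\rfloor .$$

We may assume that $K\ge1$ and that $d$ exceeds a large absolute constant, since otherwise the first term dominates the third. Then $(2Q)^K\le d^{1/5}$, and in particular $\epsilon\ge32d^{-1/5}$. We construct a strategy of length $T=Kn$ with $|\langle p,z\rangle-1|\le\epsilon$ for all $z$.

*Step 2: The strategy.*

Divide the rounds into phases $k=0,\dots,K-1$ of $n$ rounds each. Put $\omega_k=2^{-k}d^{-1/4}$ and $p_0=0$. In round $t$ of phase $k$, let

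$$E_t=\operatorname{span}\{p_j:\ j<t,\ K\text{ divides }j\}.$$

This space has dimension at most $n$. Write the component of $v_t$ orthogonal to $E_t$ as $\nu_tr_t$, where $\nu_t\ge0$ and $r_t$ is a unit vector. If $\nu_t=0$, take $r_t=0$. We choose a unit vector $u_t$, append $z_t$, and update $p_t$:

$$z_t=Q^ku_t-\omega_kr_t,\qquad p_t=p_{t-1}+Q^{-k}u_t. \tag{13}$$

To specify $u_t$, let $y$ be the sum of the $u_i$ chosen so far in phase $k$. For every vector $a\in\{u_i,r_i\}$ of an earlier phase $k'$, put $\tilde a=2^{k'-k}a$. Let $G=\sum\tilde a\tilde a^T$. This matrix is fixed during the phase, and its trace is at most $2n\sum_{j\ge1}4^{-j}\le n$. We require:

1. $u_t$ is orthogonal to $E_t$, to $p_{t-1}$, to $r_t$, and to all earlier $u_i$ and $r_i$ of phase $k$.
2. $u_t$ is orthogonal to $Gy$, to the eigenvectors of $G$ with eigenvalue above $1$, and to every $\tilde a$ with $|\langle\tilde a,y\rangle|\ge1$.
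3. $|\langle u_t,r_i\rangle|\le d^{-9/20}$ for all $i<t$.

Condition 2 uses a device from constructive discrepancy theory (Lovett and Meka, 2015; Levy et al., 2017). The term $-\omega_kr_t$ hides the later phases, in the spirit of the wall function of (Bubeck et al., 2019).

We check that $u_t$ exists. By condition 2, each round raises $y^TGy=\sum\langle\tilde a,y\rangle^2$ by at most $1$. So at most $n$ vectors have $|\langle\tilde a,y\rangle|\ge1$. Conditions 1 and 2 thus impose at most $5n+1\le d/2$ linear equations. A uniformly random unit vector in their solution space violates condition 3 with probability at most $2T\exp(-d^{1/10}/4)$. This is less than $1$, because $T\le d\ln d$.

The number $\langle\tilde a,y\rangle$ changes by at most $1$ per round, and it stops changing once its absolute value reaches $1$. So the sum $y_k$ of all $u_t$ of phase $k$ satisfies

$$|\langle a,y_k\rangle|\le2\cdot2^{k-k'}\qquad\text{for every }a\in\{u_i,r_i\}\text{ of a phase }k'<k. \tag{14}$$

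*Step 3: Later vectors stay hidden.*

Let round $t$ lie in phase $k$. For $s\ge t$ the vector $z_s$ is orthogonal to $E_s\supseteq E_t$, so $\langle v_t,z_s\rangle=\nu_t\langle r_t,z_s\rangle$. For $s=t$ this equals $-\omega_k\nu_t$.

If $s>t$ lies in the same phase, then $u_s\perp r_t$, and so $|\langle r_t,z_s\rangle|\le\omega_k$. If $s$ lies in a later phase, condition 3 gives

$$|\langle r_t,z_s\rangle|\le Q^Kd^{-9/20}+\omega_k/2\le2^{-K}d^{-1/4}+\omega_k/2\le\omega_k .$$

Therefore

$$|\langle v_t,z_s\rangle|\le-\langle v_t,z_t\rangle\qquad\text{for all }s\ge t. \tag{15}$$

This implies (R1) and (R2).

*Step 4: The ratio is small.*

Take $p=p_T$, and let round $t$ lie in phase $k$. By condition 1 and (14),

$$|Q^k\langle p,u_t\rangle-1|=\Big|\sum_{j\ge1}Q^{-j}\langle y_{k+j},u_t\rangle\Big|\le2\sum_{j\ge1}(2/Q)^j\le\frac8Q=\frac\epsilon2 .$$

Next we bound $\langle p,r_t\rangle$. The vector $p_{t-1}$ is within distance $K-1$ of $E_t$, so $|\langle p_{t-1},r_t\rangle|\le K-1$. The remaining steps of phase $k$ are orthogonal to $r_t$. By (14), the later phases contribute at most $8/Q\le1$. Thus

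$$\omega_k|\langle p,r_t\rangle|\le Kd^{-1/4}\le d^{-1/4}\ln d\le16d^{-1/5}\le\epsilon/2 .$$

By (13), $|\langle p,z_t\rangle-1|\le\epsilon$, which implies (R3).

Since $\ln(2Q)\asymp\ln(2+1/(\rho-1))$, the length $Kn$ has the order of the third term of (12). The length of the list and all norms are polynomial in $d$. For $\rho=2$, Appendix C therefore produces polynomially many points. ■

### 4.2 Other Preprocessing and Randomization

Theorem 2 shows that sphering is not the best preprocessing for a working set method. Suppose instead that the data spans $\mathbb R^N$ and is transformed so that the unit ball is the ellipsoid of least volume containing all $\pm x^i$. By (John, 1948), there are $c_i\ge0$ with $\sum_ic_i=N$ and $\sum_ic_ix^i(x^i)^T=I$.

A classifier without offset and with outputs in $[1,\rho]$, as in our hard data sets, then satisfies

$$\|w^*\|^2=\sum_ic_i\langle w^*,x^i\rangle^2\le N\rho^2 .$$

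By Theorem 1(a) with $\lambda=1$, the standard SVM without offset stops after at most $3N\rho^2$ additions. At $\rho=2$ this normalization permits $O(N)$ rounds, whereas sphered data can require $\Omega(N\ln N)$.

Randomization also helps, and it needs no preprocessing.

**Theorem 3 (Randomized Bound)** *There is a randomized working set method that succeeds after an expected number of*
$$O\big(N(\ln(1+\rho)+\ln\ln L)\big)$$
*rounds on every fixed data set of $L\ge16$ points in $\mathbb R^N$ with ratio at most $\rho$.*

The proof is in Appendix A. For $\rho=2$ and polynomially many points, deterministic methods thus need $\Omega(N\ln N)$ rounds, while $O(N\ln\ln N)$ randomized rounds suffice.

### 4.3 Minimizing an Unknown Seminorm

Optimization in relative scale (Nesterov, 2009) minimizes a homogeneous convex function over an affine subspace, with the help of an ellipsoid that approximates the function. Our construction gives the cost of a coarse approximation when no such ellipsoid is supplied.

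**Corollary 4** *Let $d\ge2$ and $\theta\ge3$. An unknown seminorm $F$ on $\mathbb R\times\mathbb R^d$ is given by an oracle that returns its value and an arbitrary subgradient. For deterministic algorithms, finding $v$ with $F(1,v)\le\theta\min_{v'}F(1,v')$ takes $\Theta(d+d\ln d/\ln\theta)$ oracle calls in the worst case.*

**Proof.**

Use the longer of two strategies: the orthogonal one of Step 1, and that of Step 2 with $\epsilon=1/(2\theta)$. Let $F(s,v)=\max_t|\langle v,z_t\rangle-s|$. By symmetry we may assume that every query has $s\ge0$, and we count the output as a final query.

Both strategies satisfy (15). So at query $t$ the maximum is attained among $z_1,\dots,z_t$, and it is at least $s$. The oracle can therefore answer in round $t$, and $F(1,v_t)\ge1$ throughout. On the other hand, $F(1,p)\le1/(2\theta)$. The upper bound is in Appendix A. ■

## 5 Conclusion

We have shown that sphering inside the working set is safe for the hard margin kernel S-SVM without offset exactly when its weight $1-\lambda$ is at most $\rho^{-2}$. In $N$ dimensions and for $\rho\ge2$, the best deterministic working set method needs of order $N\ln(N\rho)$ rounds, and sphering in advance does not change this.

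These are worst case results, and the margin in Theorem 1(b) is small, although independent of $L$. Two questions remain open. One is the behavior with an offset for $\lambda/4\le(1-\lambda)\rho^2\le1$. The other is whether randomized methods need the term $\ln\ln L$.

## A Upper Bounds

We put $z_i=y_i(x^i,1)$, so that a classifier is a vector $v$ with outputs $\langle v,z_i\rangle$. Proposing $v$ and $-v$ yields a point that maximizes $|\langle v,z\rangle|$.

**Initialization.** We use the procedure of (Betke and Henk, 1993). Repeat the following $N+1$ times. Choose $v\ne0$ orthogonal to all vectors kept so far, and find a maximizer $z$ of $|\langle v,z\rangle|$. If the maximum is zero, keep $v$. Otherwise keep $z$, and rescale $v$ so that $\langle v,z\rangle=1$.

The kept vectors are linearly independent, and the kept $v$ are orthogonal to all the data. So the kept points, say $z_1,\dots,z_d$, form a basis of the span of the data. With the corresponding $v_j$, use the numbers $\langle v_j,z\rangle$ as coordinates of $z$. Then all data lies in $[-1,1]^d$, and the matrix $(z_1,\dots,z_d)$ is triangular with determinant $1$.

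**A) $\rho\ge2$.** Let $P=\{v:|\langle v,z_i\rangle|<1\text{ for all }i\}$, and let $v^*$ have all outputs in $[1,\rho]$. No classifier in $v^*+P$ makes an error.

Start with a convex body $R\supseteq v^*+P$. Propose its center of gravity, and intersect $R$ with $\{v:\langle v,z\rangle\ge0\}$ for the returned $z$. A halfspace whose boundary passes through the center of gravity contains at most a fraction $1-1/e$ of the volume (Grünbaum, 1960). Hence the number of rounds is at most

$$1+3\ln(\operatorname{vol}R/\operatorname{vol}P). \tag{16}$$

Take $R=\{v:|\langle v,z_j\rangle|\le1+\rho,\ j\le d\}$, which has volume $(2+2\rho)^d$. The set $P$ contains the open $\ell_1$ unit ball, which has volume $2^d/d!$. So (16) is $O(N\ln(N\rho))$.

**B) $\rho\le2$.** Put $\epsilon=(\rho-1)/(\rho+1)\le1/3$, and scale $v^*$ so that its outputs lie in $[1-\epsilon,1+\epsilon]$. Propose the minimizer of $\sum(\langle v,z\rangle-1)^2$ over the kept points, and keep each returned point, counting repetitions. The analysis is the usual one for online least squares (Azoury and Warmuth, 2001; Cesa-Bianchi et al., 2005).

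Let $A=\sum zz^T$ over the kept points, and put $\ell(z)=z^TA^{-1}z$. Keeping $z$ multiplies $\det A$ by $1+\ell(z)$. It raises the least sum of squares by $(1-\langle v,z\rangle)^2/(1+\ell(z))$. After $n\ge d$ failed rounds,

$$\sum_{t\le n}\frac1{1+\ell_t}\le2n\epsilon^2\le n\epsilon,\qquad\prod_{t\le n}(1+\ell_t)=\det A\le(2n)^d,$$

where the last step is Hadamard's inequality. The inequality of arithmetic and geometric means gives $n\ln(1/\epsilon)\le d\ln(2n)$. It follows that $n\le2d^2$, and then that $n\le2d\ln(2d)/\ln(1/\epsilon)$. Together with part A this proves the upper bound in (12).

For Corollary 4, write $F(s,v)=\max|cs+\langle v,z\rangle|$, with the maximum over all subgradients $(c,z)$. Initialize with queries $(0,v)$, and apply least squares to the residuals $c+\langle v,z\rangle$. Let $\mu$ be the optimal value. If $\mu=0$, the first solution is optimal. Otherwise each failed round has residual above $\theta\mu$ in absolute value, while the least sum of squares is at most $2n\mu^2$. The same computation applies with $\epsilon=1/\theta$, and we output the best query.

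**C) Proof of Theorem 3.** We run a randomized version of ellipsoidal rounding (Khachiyan, 1996; Kumar and Yıldırım, 2005) before part A.

By John's theorem there is a matrix $S=\sum_ic_iz_iz_i^T$ with $c_i\ge0$, $\sum_ic_i=d$ and $z_i^TS^{-1}z_i\le1$ for all $i$. It is used only in the analysis. By Hadamard's inequality, $\det S\le d^d$. Also

$$\ell^*:=\max_i\ell(z_i)\ \ge\ \operatorname{tr}(A^{-1}S)/d\ \ge\ (\det S/\det A)^{1/d}.$$

Put $\Lambda=8\ln(8L)$. Draw $v$ from the Gaussian distribution $\mathcal N(0,A^{-1})$, and keep a maximizer $z$ of $|\langle v,z\rangle|$. With probability at least $1/2$ the maximum is at least $\sqrt{\ell^*}/2$. With probability at least $3/4$ all points satisfy $\langle v,z_i\rangle^2\le\Lambda\ell(z_i)/4$. So $\ell(z)\ge\ell^*/\Lambda$ with probability at least $1/4$.

The potential

$$\Gamma=\max\{0,\ \ln(\det S/\det A)-d\ln\Lambda\}$$

never increases, and on this event it drops by at least $\Gamma/d$. Initially $\Gamma\le d\ln d\le d\Lambda$, because $d\le L$. After $n=\lceil4d\ln\Lambda\rceil$ draws we have $\mathbb E\,\Gamma\le d$.

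Now apply (16) to $R=\{v:v^TAv\le(1+\rho)^2(n+d)\}$, which contains $v^*+P$. A Gaussian vector with distribution $\mathcal N(0,S^{-1}/\Lambda)$ lies in $P$ with probability at least $1/2$. Bounding its density, and using the volume of the Euclidean ball, we get

$$\operatorname{vol}P\ge\frac{(2\pi/\Lambda)^{d/2}}{2\sqrt{\det S}},\qquad\operatorname{vol}R\le\frac{\big(2\pi e(1+\rho)^2(n+d)/d\big)^{d/2}}{\sqrt{\det A}} .$$

Thus (16) is $O(d\ln(1+\rho)+d\ln\Lambda+\Gamma)$. Taking the expectation proves the theorem. ■

## B The Bisection Strategy

We adapt the argument of (Nemirovski and Yudin, 1983). Write a query as $v=(s,x)\in\mathbb R\times\mathbb R^{d-1}$. Put $c^0=0\in\mathbb R^{d-1}$ and $h_k=4^{-k}$. Phase $k=1,\dots,K$ treats each of the $d-1$ coordinates once.

In each round, pick the untreated coordinate $j$ with the largest $|x_j-sc_j^{k-1}|$. Set $c_j^k=c_j^{k-1}\pm2h_k$, with the sign chosen so that

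$$|x_j-sc_j^k|=|x_j-sc_j^{k-1}|+2|s|h_k .$$

Append the two vectors that represent the linear forms $(s,x)\mapsto h_k\big(sh_k\pm(x_j-sc_j^k)\big)$.

Let $-V$ be the smallest value of the current list at the query. The new pair gives $V\ge|s|h_k^2\ge0$, which is (R1). By the choice of $j$, no later pair of this phase takes a smaller value than the new pair. So all forms of phase $k$ are at least $-V$, and hence $h_k|x_i-sc_i^k|\le2V$ for every $i$.

For $k'>k$ we have $|c_i^{k'}-c_i^k|\le2h_k/3$. The forms of phase $k'$ are therefore at least

$$-h_{k'}\big(|x_i-sc_i^k|+|s|h_k\big)\ge-3V/4 .$$

This is (R2). At $p=(1,c^K)$ the forms of phase $k$ lie in $[h_k^2/3,\,5h_k^2/3]$. The strategy thus has length $(d-1)K$ and ratio at most $5\cdot16^{K-1}$.

## C Sphering the Hard Data

Take one of the strategies above in $\mathbb R^d$. Put $\epsilon=(\rho-1)/(\rho+1)$, and scale $p$ so that $|\langle p,z\rangle-1|\le\epsilon$ on the list. Let $B$ be a bound on both $\|p\|$ and $\sum_z\|z\|^2$ that is fixed before the game starts. Set

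$$\delta=\epsilon/B,\qquad s=\delta/d,\qquad M=\Big\lceil\frac{2\delta^2+B}{2ds^2}\Big\rceil .$$

Add a coordinate direction $e_0$, which the strategy ignores in the queries. Before the first round, list the $2d$ vectors $se_0\pm\delta e_j$. After the last round, let $H=\sum_zzz^T$ over the vectors produced by the strategy, and put

$$D=ds^2I-\frac{2(\delta^2-ds^2)I+H}{2M}.$$

Then $0\preceq D\preceq ds^2I$. The columns $q_j$ of $D^{1/2}$ therefore satisfy $\|q_j\|_1\le ds=\delta$. Append $M$ copies of each vector $se_0\pm q_j$.

These last vectors lie in the convex hull of the first $2d$ vectors, so (R1) and (R2) are preserved. The vector $p+e_0/s$ shows that (R3) is preserved too.

The sum of $zz^T$ over the whole list equals $2d(M+1)s^2I$ on $\mathbb R^{d+1}$. This multiple of the identity is known in advance, so a fixed rescaling spheres the labeled data set of Step 1. That data set is symmetric, and hence centered.

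## References

K. S. Azoury and M. K. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning*, 43(3):211–246, 2001.

U. Betke and M. Henk. Approximating the volume of convex bodies. *Discrete & Computational Geometry*, 10:15–21, 1993.

S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford. Complexity of highly parallel non-smooth convex optimization. In *Advances in Neural Information Processing Systems*, volume 32, 2019.

N. Cesa-Bianchi, A. Conconi, and C. Gentile. A second-order perceptron algorithm. *SIAM Journal on Computing*, 34(3):640–668, 2005.

K. L. Clarkson. Coresets, sparse greedy approximation, and the Frank-Wolfe algorithm. *ACM Transactions on Algorithms*, 6(4), 2010.

B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific Journal of Mathematics*, 10:1257–1261, 1960.

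S. Hochreiter, J. Mohr, and K. Obermayer. Sphered support vector machine. Manuscript, Technische Universität Berlin.

F. John. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant on his 60th Birthday*, pages 187–204. Interscience, 1948.

L. G. Khachiyan. Rounding of polytopes in the real number model of computation. *Mathematics of Operations Research*, 21(2):307–320, 1996.

G. Kornowski and O. Shamir. The oracle complexity of simplex-based matrix games. arXiv:2412.06990, 2024.

P. Kumar and E. A. Yıldırım. Minimum-volume enclosing ellipsoids and core sets. *Journal of Optimization Theory and Applications*, 126(1):1–21, 2005.

A. Levy, H. Ramadas, and T. Rothvoss. Deterministic discrepancy minimization via the multiplicative weight update method. In *Integer Programming and Combinatorial Optimization*, 2017.

S. Lovett and R. Meka. Constructive discrepancy minimization by walking on the edges. *SIAM Journal on Computing*, 44(5):1573–1582, 2015.

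A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

Yu. Nesterov. Unconstrained convex minimization in relative scale. *Mathematics of Operations Research*, 34(1):180–193, 2009.

A. B. J. Novikoff. On convergence proofs on perceptrons. In *Proceedings of the Symposium on the Mathematical Theory of Automata*, volume 12, pages 615–622, 1962.

P. K. Shivaswamy and T. Jebara. Maximum relative margin and data-dependent regularization. *Journal of Machine Learning Research*, 11:747–788, 2010.

I. Tsochantaridis, T. Joachims, T. Hofmann, and Y. Altun. Large margin methods for structured and interdependent output variables. *Journal of Machine Learning Research*, 6:1453–1484, 2005.
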